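# On the Price of Monotone Identification Regions for Regression Under Interval Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear regression with an interval-valued response, the *Sharp Marrow Region (SMR)* recovers a compact convex parameter set from its own predictions, but it can be empty. The *Sharp Collection Region (SCR)* is monotone and never empty, but it enlarges such sets. We ask how much enlargement is unavoidable. We assume covariates with full support, measure size by Euclidean mean width, and admit every region, linear or not, that is monotone, never empty and contains SMR.

For simple regression the smallest possible worst-case factor is exactly $2\pi/(3\sqrt3)=1.209\ldots$ It is attained by an explicit region built from triples of covariate values, and approached by regions that have consistent, monotone and never empty estimators. The factor of SCR is at least $4/\pi=1.273\ldots$ for every such covariate with finite variance. With $d\ge3$ parameters we determine the optimal factor only up to a ratio of $\pi/3$. It lies between $0.906\,\lambda_d$ and $0.950\,\lambda_d$, where $\lambda_d\sim\sqrt{2d/\pi}$ is a lower bound for the factor of SCR.

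**Keywords:** partial identification, interval data, sharp identification regions, monotone mappings, mean width, Fermat point, complete mixability.

## 1 Introduction

When a response is only known to lie in an interval, a regression model is in general partially identified [10], and one reports a set of parameters. Two requirements on such a set suggest themselves. Less precise data should not give a smaller set, and no data should give the empty set. The second matters because a linear model is rarely exact [12].

Schollmeyer and Augustin [15] examined these requirements for the marrow region, which consists of all linear functions running between the conditional expectations of the interval bounds, and for the collection region of Beresteanu and Molinari [3], which consists of all compatible best linear predictors. They showed that SMR is the right adjoint of the prediction operator, so that predicting and estimating again loses nothing. They also showed that SMR has no estimator that is consistent, monotone and *nonpartial*, that is, never empty. SCR has such an estimator, but it loses information in a round of predicting and estimating. This leaves open how much of the loss is due to least squares, and how much to the two requirements themselves.

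We answer this for the mean width, with covariates of full support. The answer is exact for one covariate (Corollary 4.4) and within five percent for any number of covariates (Theorem 5.1). SCR is never optimal in this sense, but most of its loss cannot be avoided.

Related work comes from two directions. In econometrics, never empty relaxations of refuted models are studied in [2, 8], with a view to inference and to conflicts between relaxations. In geometry, the nearest notion is Grünbaum's expansion constant [6], the factor by which pairwise intersecting balls must be dilated to have a common point. For Euclidean balls it stays below $\sqrt2$ in every dimension. Approximate Helly theorems for general convex sets [1] measure the error against a bounding ball, whereas we measure it against the mean width of each individual set. The number $\lambda_d$ is the projection constant of Euclidean $d$-space [7]. For Lipschitz retractions onto a finite-dimensional subspace, nonlinear maps do no better than linear ones [9]. In our problem a nonlinear construction beats least squares. We know of no earlier bound for this problem that covers nonlinear regions.

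Three tools are borrowed: the rotation argument behind Pál's hexagon [11], the formula for the speed of an isoptic curve [5], and the complete mixability of symmetric unimodal distributions [13]. We prove the versions that we need.

Section 2 fixes the framework. Section 3 constructs the optimal region for simple regression, and Section 4 proves the lower bound in every dimension. Section 5 treats several covariates, Section 6 treats estimation, and Section 7 concludes.

## 2 Basic Definitions

Let $B=\mathbb R^d$, $d\ge2$, be the parameter space with its Euclidean norm. Throughout, the covariate vector $X$, including the constant, has support $\mathcal X=\{1\}\times\mathbb R^{d-1}$. For $d=2$ this is the setting of [15]. If the covariates are standardized so that $\mathbb E(XX')=I$, then $|\beta-\tilde\beta|$ is the root mean squared distance between the two regression functions.

A **band** is a pair $\mathcal Y=(l,u)$ of continuous functions on $\mathcal X$ with $l\le u$ and $|l(x)|+|u(x)|\le C|x|$ for some $C$. It stands for $(\mathbb E(\underline Y\mid x),\mathbb E(\overline Y\mid x))$. We write $\mathcal Y_1\le\mathcal Y_2$ if $l_2\le l_1$ and $u_1\le u_2$. For a nonempty compact convex $\Gamma\subset B$ let

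$$PR(\Gamma)=\Big(\min_{\beta\in\Gamma}\langle x,\beta\rangle,\ \max_{\beta\in\Gamma}\langle x,\beta\rangle\Big),\qquad SMR(\mathcal Y)=\{\beta\mid l(x)\le\langle x,\beta\rangle\le u(x)\ \ \forall x\}.$$

Then $SMR(PR(\Gamma))=\Gamma$. On the band $PR(\Gamma)$ the linear model fits perfectly, and $\Gamma$ is the correct answer.

We encode a band by a function on the unit sphere $S^{d-1}$:

$$h_{\mathcal Y}(x/|x|)=u(x)/|x|,\qquad h_{\mathcal Y}(-x/|x|)=-l(x)/|x|,\qquad x\in\mathcal X.$$

On the remaining equator, $h_{\mathcal Y}$ is defined as the limit superior. The function $h=h_{\mathcal Y}$ is bounded and upper semicontinuous, it increases with $\mathcal Y$, and

$$h(v)+h(-v)\ge0\quad\text{for all }v. \tag{1}$$

For $\mathcal Y=PR(\Gamma)$ it is the support function $h_\Gamma(v)=\max_{\beta\in\Gamma}\langle v,\beta\rangle$.

**Definition 1** *A mapping $R$ from bands to subsets of $B$ is an **admissible region** if*

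- *(R1) $\mathcal Y_1\le\mathcal Y_2$ implies $R(\mathcal Y_1)\subseteq R(\mathcal Y_2)$;*
- *(R2) $R(\mathcal Y)\ne\emptyset$ for every band $\mathcal Y$;*
- *(R3) $\beta\in R(PR(\{\beta\}))$ for every $\beta\in B$.*

Given (R1), condition (R3) is equivalent to $SMR\subseteq R$. We require no linearity, equivariance or measurability.

The **mean width** of a compact convex set $K$ is $w(K)=2\int h_K\,d\sigma$, with $\sigma$ the uniform distribution on the sphere. It is the average length of the interval that $K$ gives for a normalized linear combination of the parameters. For other sets we pass to the closed convex hull, and unbounded sets have $w=\infty$. For $d=2$, $w$ is the perimeter divided by $\pi$; see [14] for the basic facts. A segment $s$ of length $|s|$ has $w(s)=m_d|s|$, where $m_d=\int|v_1|\,d\sigma(v)$. We put

$$\lambda_d=d\,m_d,\qquad\text{so that}\qquad\lambda_2=4/\pi,\quad\lambda_d\sim\sqrt{2d/\pi}.$$

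**Definition 2** *The **inflation** $\kappa(R)$ is the least $\kappa\in[0,\infty]$ such that*

$$w\big(R(PR(\Gamma))\big)\le\kappa\,w(\Gamma)$$

*for all nonempty compact convex $\Gamma$. Let $\kappa_d$ be the infimum of $\kappa(R)$ over all admissible regions.*

If $\Sigma=\mathbb E(XX')$ is finite, the collection region

$$SCR(\mathcal Y)=\{\Sigma^{-1}\mathbb E(Xy(X))\mid y\text{ measurable},\ l\le y\le u\}$$

is admissible. It serves as our benchmark.

**Proposition 2.1** *If $\Sigma$ is finite, then $\kappa(SCR)\ge\lambda_d$. If $\Sigma=I$, the inflation of any fixed $\Gamma$ with $w(\Gamma)>0$, averaged over all rotations of $\Gamma$, equals $\lambda_d$.*

**Proof:** The width of $SCR(\mathcal Y)$ in direction $v$ is $\mathbb E[(u-l)(X)\,|\langle v,\Sigma^{-1}X\rangle|]$. Hence

$$w(SCR(\mathcal Y))=m_d\,\mathbb E\big[(u-l)(X)\,|\Sigma^{-1}X|\big].$$

Take $\mathcal Y=PR(Q\Gamma)$ with $Q$ a uniformly random orthogonal matrix. The mean of $(u-l)(x)$ is then $|x|\,w(\Gamma)$. So the average inflation is

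$$m_d\,\mathbb E\big[|X|\,|\Sigma^{-1}X|\big]\ge m_d\,\mathbb E\langle X,\Sigma^{-1}X\rangle=\lambda_d,$$

with equality if $\Sigma=I$. ∎

## 3 An Identification Region Based on Three Covariate Values

In this section $d=2$. We write $v_\theta=(\cos\theta,\sin\theta)$ and $h(\theta)=h(v_\theta)$. The idea is to impose the constraints of the marrow region in only three evenly spaced directions, and to turn these directions until the constraints become compatible. The next lemma is stated with some extra generality for use in Section 6.

**Lemma 3.1** *Let $a(\theta)\in\mathbb R^2\setminus\{0\}$ be continuous on the circle, with $a(\theta+\pi)=-a(\theta)$, and let its angle with $v_\theta$ be less than $\pi/6$. Let $b$ be bounded and upper semicontinuous on the circle, with $b(\theta)+b(\theta+\pi)\ge0$. Then*

$$H_\theta(a,b)=\{\beta\mid\langle a(\theta+k\pi/3),\beta\rangle\le b(\theta+k\pi/3),\ k=0,\dots,5\}$$

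*is nonempty for some $\theta$. The union of these sets over $\theta$ is compact.*

**Proof:** Put $\theta_k=\theta+2\pi k/3$ and $c_k(\theta)=\det(a(\theta_{k+1}),a(\theta_{k+2}))$, with indices modulo 3. The $c_k$ are positive, continuous and $\pi$-periodic. The image of $\beta\mapsto(\langle a(\theta_k),\beta\rangle)_{k=0,1,2}$ is the plane $\sum_kc_ky_k=0$.

Thus $H_\theta\ne\emptyset$ if and only if this plane meets the box $\prod_k[-b(\theta_k+\pi),b(\theta_k)]$. With $S(\theta)=\sum_kc_k(\theta)b(\theta_k)$, this means that $S(\theta)\ge0$ and $S(\theta+\pi)\ge0$.

The sets $\{\theta\mid S(\theta)\ge0\}$ and $\{\theta\mid S(\theta+\pi)\ge0\}$ are closed. They cover the circle, since $S(\theta)+S(\theta+\pi)\ge0$. Each is a translate of the other, so both are nonempty. Since the circle is connected, they intersect.

The union of the $H_\theta$ is bounded because the six normals positively span the plane, uniformly in $\theta$. It is closed by upper semicontinuity. ∎

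**Definition 3** *For a bounded upper semicontinuous $h$ satisfying (1), let $H_\theta(h)$ be the set in Lemma 3.1 with $a(\theta)=v_\theta$ and $b=h$, and let*

$$F(h)=\operatorname{conv}\bigcup_\theta H_\theta(h).$$

*The **Fermat region** is $FR(\mathcal Y)=F(h_{\mathcal Y})$.*

In terms of the scalar covariate $t=\tan\theta$, the set $H_\theta$ is the marrow region computed from the three values

$$t,\qquad\frac{t+\sqrt3}{1-\sqrt3\,t},\qquad\frac{t-\sqrt3}{1+\sqrt3\,t}.$$

**Proposition 3.2** *The Fermat region is admissible, and $\kappa(FR)\le2\pi/(3\sqrt3)$.*

**Proof:** Conditions (R1) and (R3) are immediate, and (R2) is Lemma 3.1.

Let $h=h_\Gamma$. Define $z(\theta)$ as the intersection of two support lines of $\Gamma$:

$$\langle z(\theta),v_\theta\rangle=h(\theta),\qquad\langle z(\theta),v_{\theta+\pi/3}\rangle=h(\theta+\pi/3). \tag{2}$$

Every vector is a nonnegative combination of two consecutive normals of $H_\theta(h)$. Hence $H_\theta(h)$ lies in the convex hull of the six points $z(\theta+k\pi/3)$. So $F(h)$ lies in the convex hull of the closed Lipschitz curve $z$, and its perimeter is at most the length of $z$.

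For all but countably many $\theta$, the support line with normal $v_\theta$ touches $\Gamma$ in a single point $P(\theta)$, and $h'(\theta)=\langle P(\theta),v_\theta'\rangle$. Write

$$z(\theta)=P(\theta)+d_1v'_\theta=P(\theta+\pi/3)-d_2v'_{\theta+\pi/3}.$$

Differentiating (2) gives $\langle z',v_\theta\rangle=-d_1$ and $\langle z',v_{\theta+\pi/3}\rangle=d_2$. Therefore

$$\tfrac34\,|z'(\theta)|^2=d_1^2+d_1d_2+d_2^2=|P(\theta+\pi/3)-P(\theta)|^2.$$

The chord on the right is at most as long as the part of the boundary of $\Gamma$ whose outer normals lie in $[\theta,\theta+\pi/3]$. For a segment, the boundary is traversed twice. Integrating over $\theta$ counts each boundary element with weight $\pi/3$. So the length of $z$ is at most $\frac2{\sqrt3}\cdot\frac\pi3$ times the perimeter of $\Gamma$. ∎

## 4 A Lower Bound for All Admissible Regions

Now let $d\ge2$ be arbitrary. For a segment $s\subset B$, the **spindle** $\Lambda(s)$ consists of its endpoints and all points from which $s$ is seen under an angle of at least $120^\circ$. Its section with a plane through $s$ is bounded by two circular arcs of radius $|s|/\sqrt3$.

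Let $s$ have midpoint $m$ and direction $e$, and let $\nu$ be a unit vector with $\langle\nu,e\rangle=\sin\varphi$, $|\varphi|\le\pi/2$. Then

$$h_{\Lambda(s)}(\nu)=\langle m,\nu\rangle+\tfrac12|s|\,H(\varphi),\qquad
H(\varphi)=\begin{cases}(2-\cos\varphi)/\sqrt3,&|\varphi|\le\pi/3,\\ |\sin\varphi|,&|\varphi|\ge\pi/3.\end{cases} \tag{3}$$

If $\nu$ is uniform on the sphere, $\varphi$ has density proportional to $\cos^{d-2}\varphi$. Hence

$$\ell_d:=\frac{w(\Lambda(s))}{w(s)}=2^{1-d}+\frac{d-1}{\sqrt3}\int_0^{\pi/3}(2-\cos\varphi)\cos^{d-2}\varphi\,d\varphi .$$

In particular $\ell_2=2\pi/(3\sqrt3)$.

We shall show that, on average, no admissible region improves on the spindle. The obstruction comes from triangles. Define an odd, increasing bijection $\varphi:\mathbb R\to(-\pi/3,\pi/3)$ by

$$\sin\varphi(t)=\frac{\sqrt3\sinh t}{1+2\cosh t}.$$

Direct calculation gives

$$\cos\varphi(t)=\frac{2+\cosh t}{1+2\cosh t},\qquad\varphi'(t)=\frac{\sqrt3}{1+2\cosh t}. \tag{4}$$

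**Lemma 4.1** *Let $R$ be admissible. For each segment $s$ let $\Phi(s)$ be a compact convex set containing $R(PR(s))$, and put*

$$\Delta(s,\nu)=\frac{h_{\Phi(s)}(\nu)-h_{\Lambda(s)}(\nu)}{|s|}.$$

*For every triple with $t_0+t_1+t_2=0$ there are segments $s_k$ with directions $f_k$, and unit vectors $\nu_k$ with $\langle\nu_k,f_k\rangle=\sin\varphi(t_k)$, such that*

$$\sum_{k=0}^2(1+2\cosh t_k)\,\Delta(\rho Qs_k+\tau,\,Q\nu_k)\ge0 \tag{5}$$

*for all $\rho>0$, $\tau\in B$ and orthogonal $Q$.*

**Proof:** Let $e_0,e_1,e_2$ be unit vectors with sum zero, and let $(i,j,k)$ run through the cyclic permutations of $(0,1,2)$. Choose $a_0,a_1,a_2>0$ with $t_k=\log(a_i/a_j)$. Put $A_i=a_ie_i$ and $s_k=[A_i,A_j]$. The origin is the Fermat point of this triangle: from it, each side is seen under $120^\circ$. The side lengths satisfy

$$L_k^2=a_i^2+a_ia_j+a_j^2=a_ia_j(1+2\cosh t_k).$$

The circle through $0,A_i,A_j$ has centre

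$$O_k=\tfrac13\big[(2a_i+a_j)e_i+(a_i+2a_j)e_j\big],$$

since $\langle O_k,e_i\rangle=a_i/2$ and $\langle O_k,e_j\rangle=a_j/2$. Its radius is $L_k/\sqrt3$. Thus $\nu_k=-\sqrt3\,O_k/L_k$ is the outer normal of $\Lambda(s_k)$ at the origin, and

$$h_{\Lambda(s_k)}(\nu_k)=0 .$$

With $f_k=(A_j-A_i)/L_k$ we get

$$\langle\nu_k,f_k\rangle=\frac{\sqrt3\,(a_i^2-a_j^2)}{2L_k^2}=\sin\varphi(t_k).$$

In $\sum_ka_kO_k$, each $e_i$ has the same coefficient $\frac23(a_0a_1+a_1a_2+a_2a_0)$. Hence

$$\sum_ka_kL_k\nu_k=0. \tag{6}$$

Now consider the precise band $(y,y)$ with

$$y(x)=\operatorname{median}\big(\langle x,A_0\rangle,\langle x,A_1\rangle,\langle x,A_2\rangle\big).$$

The median of three numbers lies between any two of them, so $(y,y)\le PR(s_k)$ for all $k$. By (R2) and (R1), the three sets $\Phi(s_k)$ have a common point $\beta$. With (6),

$$\sum_ka_kL_k^2\,\Delta(s_k,\nu_k)=\sum_ka_kL_k\,h_{\Phi(s_k)}(\nu_k)\ge\Big\langle\beta,\sum_ka_kL_k\nu_k\Big\rangle=0.$$

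Dividing by $a_0a_1a_2$ gives (5) for this triangle. The same argument applies to each similar triangle. There the support values of the spindles are $\langle\tau,Q\nu_k\rangle$, whose weighted sum vanishes by (6). ∎

One triangle tests only three directions. To obtain the mean width we need a random triangle whose normals have exactly the right distribution.

**Lemma 4.2** *There are random variables $t_0,t_1,t_2$ with sum zero, each with density*

$$q(t)\propto\frac{\cos^{d-2}\varphi(t)}{(1+2\cosh t)^2},$$

*whose joint support is the whole plane $t_0+t_1+t_2=0$. There is a constant $c>0$ such that, for every bounded measurable $D$,*

$$\mathbb E\sum_k(1+2\cosh t_k)\,D(\varphi(t_k))=c\int_{-\pi/3}^{\pi/3}D(\varphi)\cos^{d-2}\varphi\,d\varphi . \tag{7}$$

**Proof:** The density $q$ is even, positive and decreasing in $|t|$. So it is a mixture of uniform densities on intervals $[-r,r]$, with an unbounded mixing variable $r$.

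Let $\xi$ be uniform on $S^2\subset\mathbb R^3$ and independent of $r$. Take unit vectors $e_0,e_1,e_2\in\mathbb R^3$ with sum zero and put $t_k=r\langle\xi,e_k\rangle$. By Archimedes' theorem each $\langle\xi,e_k\rangle$ is uniform on $[-1,1]$, so each $t_k$ has density $q$. Given $r$, the support is a centred disc in the plane $\sum t_k=0$ with radius proportional to $r$. Finally, (7) is the substitution $\varphi=\varphi(t)$, by (4). ∎

**Theorem 4.3** *For every $d\ge2$, every admissible region satisfies $\kappa(R)\ge\ell_d$.*

**Proof:** Assume $\kappa=\kappa(R)<\infty$.

*Step 1: regularization.* With $\mathbb B$ the unit ball, put

$$\Phi(s)=\bigcap_{\eta>0}\overline{\operatorname{conv}}\;R\big(PR(s+\eta\mathbb B)\big).$$

This compact convex set contains $R(PR(s))$, and hence $s$. Also $w(\Phi(s))\le\kappa\,w(s)$.

If $s'\subset s+\frac\eta2\mathbb B$, then $\Phi(s')\subseteq\overline{\operatorname{conv}}\,R(PR(s+\eta\mathbb B))$ by (R1). So $h_{\Phi(s)}(\nu)$ is upper semicontinuous in $(s,\nu)$, and $\Delta$ is measurable. The diameter of $\Phi(s)$ is at most $w(\Phi(s))/m_d\le\kappa|s|$, so $\Delta$ is bounded.

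*Step 2: averaging over similarities.* Let $Q$ be a uniformly random orthogonal matrix, let $\log\rho$ be uniform on $[0,N]$, and let $\tau$ be uniform in the ball of radius $e^{2N}$, all independent. Let $s_*$ be the centred segment of length one on the first axis, and let $\nu_\varphi=(\sin\varphi,\cos\varphi,0,\dots,0)$. Define

$$D_N(\varphi)=\mathbb E\,\Delta(\rho Qs_*+\tau,\,Q\nu_\varphi).$$

Take any segment $s$ with midpoint $m$ and direction $f$, and any unit vector $\nu$ with $\langle\nu,f\rangle=\sin\varphi$. There is an orthogonal $O$ with $s=m+|s|Os_*$ and $\nu=O\nu_\varphi$. Then

$$\rho Qs+\tau=(\rho|s|)\,QOs_*+(\tau+\rho Qm).$$

The matrix $QO$ is uniform. Given $Q$, the law of $(\log\rho+\log|s|,\ \tau+\rho Qm)$ differs from that of $(\log\rho,\tau)$ in total variation by at most $|\log|s||/N+C_d|m|e^{-N}$. Since $\Delta$ is bounded,

$$\mathbb E\,\Delta(\rho Qs+\tau,Q\nu)-D_N(\varphi)\longrightarrow0\qquad(N\to\infty).$$

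Taking expectations in (5) therefore gives, for every triple with sum zero,

$$\liminf_{N\to\infty}\sum_k(1+2\cosh t_k)\,D_N(\varphi(t_k))\ge0 .$$

*Step 3: averaging over shapes.* The $D_N$ are uniformly bounded, and $\cosh t$ is integrable under $q$. Fatou's lemma and (7) yield

$$\liminf_{N\to\infty}\int_{-\pi/3}^{\pi/3}D_N(\varphi)\cos^{d-2}\varphi\,d\varphi\ge0. \tag{8}$$

For $|\varphi|\ge\pi/3$ the support functions of $\Lambda(s)$ and $s$ agree by (3). Since $s\subseteq\Phi(s)$, we have $D_N(\varphi)\ge0$ there. So (8) also holds with the integral taken over $[-\pi/2,\pi/2]$.

If $\varphi$ has density proportional to $\cos^{d-2}\varphi$, then $Q\nu_\varphi$ is uniform on the sphere, conditionally on the segment $s=\rho Qs_*+\tau$. Hence

$$\frac{\int_{-\pi/2}^{\pi/2}D_N(\varphi)\cos^{d-2}\varphi\,d\varphi}{\int_{-\pi/2}^{\pi/2}\cos^{d-2}\varphi\,d\varphi}
=\mathbb E\,\frac{w(\Phi(s))-w(\Lambda(s))}{2|s|}\le\frac{m_d}2\,(\kappa-\ell_d).$$

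Letting $N\to\infty$ gives $\kappa\ge\ell_d$. ∎

Together with Proposition 3.2 this settles the case of one covariate.

**Corollary 4.4** *For simple regression,*

$$\kappa_2=\kappa(FR)=\frac{2\pi}{3\sqrt3}.$$

The extremal shape is also determined, provided the region respects the symmetries of the problem.

**Proposition 4.5** *Let $d=2$ and let $R$ be admissible with $\kappa(R)=\kappa_2$. Suppose that $\Phi(s)=\overline{\operatorname{conv}}\,R(PR(s))$ commutes with translations, dilations and orthogonal maps. Then $\Phi(s)=\Lambda(s)$ for every segment $s$.*

**Proof:** Now $\Delta(s,\nu)=D(\varphi)$ for an even continuous function $D$, and $\int_{-\pi/2}^{\pi/2}D\le0$. We have $D\ge0$ for $|\varphi|\ge\pi/3$, and $\int_{-\pi/3}^{\pi/3}D\ge0$ by (5) and (7). So $D=0$ for $|\varphi|\ge\pi/3$, and the left side of (7) vanishes.

Put $G(t)=(1+2\cosh t)D(\varphi(t))$. The continuous function $\sum_kG(t_k)$ is nonnegative and has expectation zero. By the support statement of Lemma 4.2, it vanishes whenever $\sum t_k=0$. The triples $(0,0,0)$ and $(t,-t,0)$ give $G\equiv0$. ∎

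## 5 Several Covariates

For $d\ge3$ we average the Fermat region over two-dimensional subspaces.

**Theorem 5.1** *For every $d\ge2$,*

$$\frac{\pi}{2\sqrt3}\,\lambda_d\ \le\ \ell_d\ \le\ \kappa_d\ \le\ \frac{\pi^2}{6\sqrt3}\,\lambda_d .$$

*The ratio of the outer bounds is $\pi/3$, and $\ell_d\sim\sqrt{\pi d/6}$ as $d\to\infty$.*

**Proof:** The middle inequality is Theorem 4.3.

*Upper bound.* For a two-dimensional subspace $E\subseteq B$, let $F_E(\mathcal Y)\subset E$ result from applying Definition 3 to the restriction of $h_{\mathcal Y}$ to the unit circle of $E$. These sets are nonempty and uniformly bounded.

Their support functions are upper semicontinuous in $E$. Indeed, if $E_j\to E$ and $\beta_j$ lies in one of the hexagons of $E_j$, then along a subsequence $\beta_j$ and the six normals converge, and the constraints pass to the limit. So we may define a nonempty compact convex set $R(\mathcal Y)$ by

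$$h_{R(\mathcal Y)}=\frac d2\int h_{F_E(\mathcal Y)}\,dE,$$

where $dE$ is the uniform distribution on subspaces.

This region is monotone. With $P_E$ the orthogonal projection onto $E$, we have $F_E(PR(\{\beta\}))=\{P_E\beta\}$ and $\frac d2\int P_E\,dE=I$. So (R3) holds as well.

Write $w_E$ for the mean width within $E$. For $K\subset E$ the quantity $w(K)$ is a constant multiple of $w_E(K)$, and segments show that the constant is $m_d/m_2$. Moreover $\int w_E(P_E\Gamma)\,dE=w(\Gamma)$. The restriction of $h_\Gamma$ to $E$ is the support function of $P_E\Gamma$, so Proposition 3.2 gives

$$w\big(R(PR(\Gamma))\big)\le\frac d2\cdot\frac{m_d}{m_2}\cdot\frac{2\pi}{3\sqrt3}\,w(\Gamma)=\frac{\pi^2}{6\sqrt3}\,\lambda_d\,w(\Gamma).$$

*Comparison of $\ell_d$ and $\lambda_d$.* For a standard normal vector $g$ and unit vectors with $\langle e,\nu\rangle=\sin\varphi$,

$$\mathbb E\,|\langle g,e\rangle\langle g,\nu\rangle|=H_0(\varphi):=\tfrac2\pi(\cos\varphi+\varphi\sin\varphi).$$

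Averaging over $\nu$ gives $\mathbb EH_0(\varphi)=d\,m_d^2$. Thus $\lambda_d=\mathbb EH_0(\varphi)/m_d$, while $\ell_d=\mathbb EH(\varphi)/m_d$.

We claim that $H\ge\frac{\pi}{2\sqrt3}H_0$. On $[0,\pi/3]$ this says $2-2\cos\varphi\ge\varphi\sin\varphi$, that is, $\tan(\varphi/2)\ge\varphi/2$. On $[\pi/3,\pi/2]$ it says $\varphi+\cot\varphi\le\sqrt3$. There the left side is decreasing and starts at $\pi/3+1/\sqrt3<\sqrt3$. This proves the first inequality.

Equality holds at $\varphi=0$, where $\varphi$ concentrates as $d\to\infty$. So $\ell_d/\lambda_d\to\pi/(2\sqrt3)$. ∎

The table shows rounded values.

| $d$ | lower bound $\ell_d$ | upper bound for $\kappa_d$ | $\lambda_d\le\kappa(SCR)$ |
|---|---|---|---|
| 2 | 1.209 | 1.209 | 1.273 |
| 3 | 1.395 | 1.425 | 1.500 |
| 4 | 1.564 | 1.612 | 1.698 |
| $d\to\infty$ | $0.724\sqrt d$ | $0.758\sqrt d$ | $0.798\sqrt d$ |

**Remark 5.1** *Segments alone cannot give a lower bound above $\ell_d$: in every dimension there is an admissible region with $R(PR(s))\subseteq\Lambda(s)$ for all segments $s$.*

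**Proof:** Let $R(\mathcal Y)$ be the intersection of all $\Lambda(s)$ with $\mathcal Y\le PR(s)$, and let it be $B$ if there is no such segment. Only (R2) needs an argument.

Two such segments satisfy $h_s(v)+h_{s'}(-v)\ge0$ for all $v$, by (1), so they intersect. Pairwise intersecting segments either have a common point or lie in one plane. In the first case we are done. In the second, work in that plane and put $h=\inf_sh_s$. This function is bounded and upper semicontinuous and satisfies (1), so $\emptyset\ne F(h)\subseteq F(h_s)$ for all these $s$.

Finally $F(h_s)\subseteq\Lambda(s)$, because each point $z(\theta)$ in (2) is an endpoint of $s$ or sees $s$ under $120^\circ$. ∎

## 6 Estimation from Samples

The Fermat region evaluates conditional expectations at single points. We now show, for $d=2$, that demanding an estimator with the three properties discussed in [15] does not change the infimum in Corollary 4.4.

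Fix $0<\eta\le1/10$. Let $k_\theta(v)=(\eta-\angle(v,v_\theta))_+$ and $V=X/|X|$, and define

$$a(\theta)=\mathbb E\big[(k_\theta(V)-k_\theta(-V))\,V\big],\qquad
b(\theta)=\mathbb E\,\frac{k_\theta(V)\,\overline Y-k_\theta(-V)\,\underline Y}{|X|}.$$

The function $b$ depends on the responses only through their band. Put

$$FR_\eta(\mathcal Y)=\operatorname{conv}\bigcup_\theta H_\theta(a,b).$$

For a sample of size $n$, let $\hat a,\hat b$ be the corresponding sample means. Following the use of a vanishing tolerance in [4], put

$$\widehat{FR}_\eta=\operatorname{conv}\bigcup_\theta H_\theta(\hat a,\hat b+n^{-1/3}).$$

**Proposition 6.1** *The region $FR_\eta$ is admissible, and $\kappa(FR_\eta)\le(1+3\pi\eta)\,\kappa_2$. The estimator $\widehat{FR}_\eta$ is never empty and is monotone in the observed intervals. If the observations are i.i.d. and $\underline Y\le\overline Y$ have finite second moments, it converges in probability to $FR_\eta(\mathcal Y)$ in the Hausdorff distance.*

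**Proof:** Monotonicity and (R3) are immediate. Both $(a,b)$ and $(\hat a,\hat b)$ are continuous and satisfy $a(\theta+\pi)=-a(\theta)$ and $b(\theta)+b(\theta+\pi)\ge0$. The vector $a(\theta)$ is a nonnegative combination of unit vectors within angle $\eta$ of $v_\theta$.

In the population $a(\theta)\ne0$ by full support, so Lemma 3.1 gives nonemptiness. It also applies to the sample, unless $\hat a(\theta)=0$ for some $\theta$. In that case the window at $\theta$ contains no observation, and two of the six constraints are void. The remaining two strips are void or nonparallel, and so they intersect.

To bound the inflation, translate $\Gamma$ so that $0\in\Gamma$, and let $\delta$ be its diameter. Divide each constraint by its total weight $\mathbb E[k_\theta(V)+k_\theta(-V)]$. Every $\beta\in H_\theta(a,b)$ then satisfies

$$\langle v,\beta\rangle\le h_\Gamma(v)+\eta(\delta+|\beta|)$$

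for the six directions $v=v_{\theta+k\pi/3}$. One of them has $\langle v,\beta\rangle\ge\frac{\sqrt3}2|\beta|$, which gives $|\beta|\le2\delta$. Hence

$$FR_\eta(PR(\Gamma))\subseteq FR\big(PR(\Gamma+3\eta\delta\,\mathbb B)\big).$$

Since $\delta\le\frac\pi2w(\Gamma)$, we have $w(\Gamma+3\eta\delta\,\mathbb B)\le(1+3\pi\eta)\,w(\Gamma)$. Proposition 3.2 gives the bound.

For consistency, note that the integrands are Lipschitz in $\theta$ with square integrable Lipschitz constants. Such a class is Donsker [16, Example 19.7], so

$$\sup_\theta\big(|\hat a-a|+|\hat b-b|\big)=O_P(n^{-1/2}).$$

Let $U(\varepsilon)=\bigcup_\theta H_\theta(a,b+\varepsilon)$. Since $|a|$ is bounded away from zero, all estimated hexagons lie in a fixed ball with probability tending to one. Therefore, with probability tending to one, their union contains $U(0)$ and is contained in $U(2n^{-1/3})$.

The compact sets $U(\varepsilon)$ decrease to $U(0)$ as $\varepsilon\downarrow0$, so they converge to it in the Hausdorff distance. Taking convex hulls preserves this convergence. ∎

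## 7 Concluding Remarks

For covariates with full support, most of the enlargement caused by the collection region is forced by monotonicity and nonemptiness. In simple regression the worst-case excess in mean width can be reduced from at least $27.3\%$ to $20.9\%$, and no further. With $d$ parameters every admissible region inflates some perfectly fitting set by a factor of order $\sqrt d$. By Proposition 2.1 and Theorem 5.1, the rotation-averaged inflation of SCR for standardized covariates exceeds the optimal worst-case factor by between $5.2\%$ and $10.3\%$.

We have not determined $\kappa_d$ exactly for $d\ge3$. By Remark 5.1, an improvement of the lower bound would have to use sets of dimension at least two, and we conjecture that $\kappa_d=\ell_d$. Other open cases are covariates with bounded support and non-Euclidean measures of size, such as the expected length of the predicted interval under a given covariate distribution.
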